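\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A counting proof that the Kalikow backward-forward algorithm
ends under the sparsity condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The backward-forward algorithm of Phi, Muzy and Reynaud-Bouret simulates one
neuron of a possibly infinite network whose intensities have a Kalikow
decomposition with bound $M$. Their main result says that its backward part ends
almost surely when $\zeta<1$, where $\zeta$ is $M$ times the supremum, over the
neurons, of the mean length of the random neighborhood. Their proof dominates the
algorithm by a multitype branching process. Here this construction is replaced by
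one count: a point must be produced before it can be treated. For $\zeta<1$, the
expectation of this inequality proves the result and bounds the mean number of
points needed for a simulation on $[t_0,t_1]$ by $M(t_1-t_0)/(1-\zeta)$. The
proof uses no tree, no coupling and no martingale theorem. The same count also
gives termination when $\zeta=1$. For each value of $\zeta$ above $1$, there is a
network on which termination fails with positive probability.
\end{abstract}

\section{Introduction}

Point processes describe events that occur at random times, such as the spikes of
a neuron. In a network, the spiking rate of each neuron depends on the past of
the others, and there may be far too many neurons to simulate them all.

Kalikow decomposition \cite{Kal} offers a way out. To decide whether a candidate
spike is kept, one inspects only a small random neighborhood in its past. The
candidates found there need neighborhoods of their own, and so on. Phi, Muzy and
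Reynaud-Bouret \cite{PMR} turned this idea into a practical algorithm in
continuous time. Their main result \cite[Proposition~1]{PMR} is that the backward
search ends almost surely under a sparsity condition $\zeta<1$. Here $\zeta$ is
the mean number of candidates in a random neighborhood, in the worst case over
the neurons.

The proofs of this result that we know rely on branching processes. This is the
case in \cite{PMR}, and in the sequel \cite{PLR}, which allows more general
decompositions and studies the cost of the algorithm. Branching domination is a
standard tool for clans of ancestors \cite{FFG}, and it is also used in recent
work on related Hawkes models \cite{GM}. The argument closest to ours concerns
another algorithm, for Gibbs measures. Galves, L\"ocherbach and Orlandi
\cite[Section~5]{GLO} dominate the number of unresolved sites by an auxiliary
walk, and apply optional stopping to a supermartingale at a truncated hitting
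time. They obtain a bound on the mean number of steps of the same form as the one
below. De Santis and Lissandrelli \cite{DL} give further extinction criteria of
supermartingale type in that setting.

This note proves the result of \cite{PMR} by an argument that
\begin{itemize}
\item counts the points of the algorithm itself, with no auxiliary process;
\item treats all the backward searches of a run at once, and bounds the mean
total number of points when $\zeta<1$;
\item extends in a few lines to the value $\zeta=1$, which is not covered in
\cite{PMR} and is the best possible threshold in terms of $\zeta$ alone.
\end{itemize}
The two computations are classical in nature: they are one-sided forms of Wald's
identities \cite{Wald}. The summation in the first one also appears in the
elementary proof of the additive drift theorem \cite{LS}. The contribution here
is to apply them directly to the algorithm, which makes the branching
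construction unnecessary. Both are written out in full.

Sections~\ref{sec:event} and~\ref{sec:kal} fix the notation for thinning and for
the decomposition. Section~\ref{sec:alg} recalls the algorithm and states the
termination results. Section~\ref{sec:ill} discusses two examples and
Section~\ref{sec:concl} concludes. The whole proof of the main result is
Appendix~\ref{app:A}. The other two appendices prove complements.

\section{Event-scheduling simulation of point processes}\label{sec:event}

Let $\mathbf I$ be a countable set of neurons. The conditional intensity
$\phi_j(t)$ of neuron $j$ is its spiking rate at time $t$, given the spikes of
the network before $t$. All intensities are bounded by a constant $M>0$.

Fix a neuron $i$ and a bounded interval $[t_0,t_1]$ with $t_0<t_1$. A thinning
algorithm \cite{LeS,Oga} proposes the times $t_0+E_1$, $t_0+E_1+E_2,\dots$, where
the $E_m$ are independent exponential variables of parameter $M$, and then
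accepts or rejects each of them. We call the proposals that fall before $t_1$ the
\emph{scheduled points}. Their number $R$ is a Poisson variable with
\[
\E(R)=M(t_1-t_0).
\]
We draw all the $E_m$ at the outset. This does not change the law of the
simulation, and it defines $R$ even on a run that never reaches $t_1$.

\section{Kalikow decomposition}\label{sec:kal}

A \emph{neighborhood} is a Borel subset $v$ of $\mathbf I\times(-\infty,0)$,
possibly empty. Its length $l(v)$ is the sum over $j\in\mathbf I$ of the Lebesgue
measure of $\{s:(j,s)\in v\}$. Its shift to time $t$ is
$v_t=\{(j,t+s):(j,s)\in v\}$.

Let $\mathcal V$ be a countable family of neighborhoods. A \emph{Kalikow
decomposition with bound $M$} is a representation
\[
\phi_j(t)=\sum_{v\in\mathcal V}\lambda_j(v)\,\phi_j^v(t),
\qquad j\in\mathbf I,
\]
where $\lambda_j$ is a probability on $\mathcal V$, and $\phi_j^v(t)\in[0,M]$ is
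computed from the spikes in $v_t$ by a rule that is invariant under time shifts.
We set
\begin{equation}\label{eq:zeta}
\zeta=\sup_{j\in\mathbf I}\ \sum_{v\in\mathcal V}\lambda_j(v)\,l(v)\,M,
\end{equation}
with the convention $0\times\infty=0$.

A candidate $(j,t)$ is thinned by drawing $v$ with law $\lambda_j$ and accepting
with probability $\phi_j^v(t)/M$. That this rule yields the intensity $\phi_j$ is
a separate fact, found in \cite[Appendix~A]{PMR} and
\cite[Proposition~1]{PLR}. It plays no part in termination, and we do not use it.

\section{Backward Forward algorithm}\label{sec:alg}

Algorithm~\ref{alg} restates Algorithm~3 of \cite{PMR}. It stores the list
$\mathbf P$ of simulated points and the region $D$ already visited. A point is
\emph{pending} until it has received its neighborhood.

\begin{algorithm}[H]
\caption{Backward Forward algorithm of \cite{PMR}, for neuron $i$ on $[t_0,t_1]$}
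\label{alg}
\begin{algorithmic}[1]
\State $D\gets\{i\}\times[t_0,t_1]$ and $\mathbf P\gets\emptyset$
\For{each scheduled point $T$, in increasing order}
  \State Add $(i,T)$ to $\mathbf P$ as a pending point
  \While{some point is pending} \Comment{backward part}
    \For{each currently pending point $(j,t)$}
      \State Draw $v$ with law $\lambda_j$ and attach it to $(j,t)$
      \State Add to $\mathbf P$, as pending points, a Poisson process of rate $M$
             on $v_t\setminus D$
      \State $D\gets D\cup v_t$
    \EndFor
  \EndWhile
  \For{each undecided $(j,t)\in\mathbf P$, by increasing $t$}
      \Comment{forward part}
    \State Accept it with probability $\phi_j^v(t)/M$, where $v$ is its
           neighborhood
  \EndFor
\EndFor
\State \Return the accepted points that lie in $\{i\}\times[t_0,t_1]$
\end{algorithmic}
\end{algorithm}

Each draw uses fresh randomness. We call one execution of Steps~6--8 a
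\emph{request}, and we say that it \emph{treats} the point $(j,t)$. No point is
treated twice. Let $N\in\{0,1,\dots,\infty\}$ be the number of requests in the
whole run.

When $\zeta<\infty$, each request almost surely adds finitely many points.
Moreover, each pass through the loop of Step~4 makes at least one request. So the
run, with all its backward parts, ends after finitely many steps exactly when
$N<\infty$. In that case $N$ is the total number of simulated points.

The first assertion below is Proposition~1 of \cite{PMR}, under the same
hypothesis.

\begin{proposition}\label{prop:main}
If $\zeta<1$, then almost surely every backward part of Algorithm~\ref{alg} ends
after finitely many steps. Moreover,
\begin{equation}\label{eq:cost}
\E(N)\le\frac{M(t_1-t_0)}{1-\zeta}.
\end{equation}
\end{proposition}

Appendix~\ref{app:A} contains the proof. In words, each request uses up one point
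and supplies at most $\zeta$ new ones on average, while only $R$ points come from
outside. This gives $\E(N)\le\E(R)+\zeta\,\E(N)$. Counting only the first $n$
requests makes both sides finite, so that the last term can be subtracted.

The proof in \cite{PMR} arranges the points in a tree. It then enlarges the tree
by simulating again on the overlaps $v_t\cap D$, because these make the offspring
of different points dependent. Finally it bounds the mean size of the generations
by induction and concludes that the larger tree dies out. We keep only the bound
on the mean output of one request. Expectations add whether or not the requests
are independent, so the overlaps need no treatment, and we never record which
point produced which. The auxiliary walk, its hitting time and the optional
stopping theorem used in \cite{GLO} are not needed either.

For termination alone, the strict inequality can be dropped.

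\begin{proposition}\label{prop:crit}
If $\zeta\le1$, then almost surely every backward part of Algorithm~\ref{alg}
ends after finitely many steps.
\end{proposition}

This is shown in Appendix~\ref{app:B}, by exponentiating the same count before
taking its expectation.

\section{Illustration}\label{sec:ill}

In the Hawkes network on $\mathbb Z^2$ simulated in \cite[Section~5]{PMR}, the
neighborhood is empty with probability $\lambda_\emptyset$. Otherwise it is an
interval of length $A$ on one random neuron. Hence
$\zeta=(1-\lambda_\emptyset)AM$, and the parameters chosen there give
$\zeta=0.9$. By \eqref{eq:cost}, a run on $[0,100]$ with $M=2$ simulates at most
$2000$ points on average, however widely the connections are spread. For
comparison, the first run reported there needs roughly $800$ points.
Proposition~\ref{prop:crit} shows that the algorithm still ends when $A$ is
raised to exactly $1/((1-\lambda_\emptyset)M)$.

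The second example is a tree of large degree, on which overlaps are rare. It
shows that the threshold in Proposition~\ref{prop:crit} cannot be raised.

\begin{proposition}\label{prop:sharp}
For all $c>1$, $M>0$ and $t_0<t_1$, there are a network, a Kalikow decomposition
with bound $M$ and $\zeta=c$, and a neuron $i$, such that the first backward part
of Algorithm~\ref{alg} runs forever with positive probability.
\end{proposition}

The network is built in Appendix~\ref{app:C}.

\section{Conclusion}\label{sec:concl}

Under the sparsity condition, the termination of the backward-forward algorithm
follows from comparing the number of points treated with the number of points
produced. This comparison bounds the mean cost when $\zeta<1$ and still gives
termination when $\zeta=1$. Proposition~\ref{prop:sharp} concerns only particular
networks. On a lattice, overlaps can be frequent, and it would be useful to have
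an equally simple criterion that takes advantage of them when $\zeta>1$.

\appendix

\section{Proof of Proposition~\ref{prop:main}}\label{app:A}

\begin{proof}
Let $K_k$ be the number of points added by the $k$th request of the run, with
$K_k=0$ if $N<k$. Fix $n\ge1$ and write $N\wedge n=\min(N,n)$. The first
$N\wedge n$ requests treat distinct points, and each of these points was either
scheduled or added by an earlier request. Therefore
\begin{equation}\label{eq:count}
N\wedge n\ \le\ R+K_1+\dots+K_n .
\end{equation}

Whether a $k$th request takes place, and at which neuron $j$, is settled before
its neighborhood is drawn. The request then picks $v$ with probability
$\lambda_j(v)$ and simulates at rate $M$ on a set of length at most $l(v)$. By
\eqref{eq:zeta}, this gives $\E(K_k)\le\zeta\,\Prob(N\ge k)$. Since
$\sum_{k=1}^n\Prob(N\ge k)=\E(N\wedge n)$, the expectation of \eqref{eq:count}
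yields
\[
\E(N\wedge n)\ \le\ M(t_1-t_0)+\zeta\,\E(N\wedge n).
\]
As $\E(N\wedge n)$ is finite, it is at most $M(t_1-t_0)/(1-\zeta)$. Letting
$n\to\infty$ gives \eqref{eq:cost} by monotone convergence. In particular
$N<\infty$ almost surely.
\end{proof}

\section{Proof of Proposition~\ref{prop:crit}}\label{app:B}

\begin{proof}
Fix $s\in(0,1)$ and let $z=se^{1-s}$, so that $0<z<1$. Put $F_k=e^{1-s}s^{K_k}$
if $N\ge k$, and $F_k=1$ otherwise. Let $\mathcal G_k$ be generated by everything
drawn before the $k$th request, or by the whole run if there is no such request.
It determines $R$, the variables $F_1,\dots,F_{k-1}$ and the event $\{N\ge k\}$.
On this event it also determines the neuron $j$ of the $k$th request.

A Poisson variable $K$ with mean $\mu$ satisfies $\E(s^K)=e^{-(1-s)\mu}$. On
$\{N\ge k\}$, Jensen's inequality thus gives
\[
\E(s^{K_k}\mid\mathcal G_k)
\ \ge\ \sum_{v\in\mathcal V}\lambda_j(v)\,e^{-(1-s)Ml(v)}
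\ \ge\ e^{-(1-s)\zeta}\ \ge\ e^{-(1-s)} .
\]
Hence $\E(F_k\mid\mathcal G_k)\ge1$ almost surely. We condition successively on
$\mathcal G_n,\dots,\mathcal G_1$, and then use \eqref{eq:count}, which does not
require $\zeta<1$:
\begin{align*}
\E(s^R)\ \le\ \E(s^RF_1\cdots F_n)
&=\E\big(e^{(1-s)(N\wedge n)}\,s^{R+K_1+\dots+K_n}\big)\\
&\le\E(z^{N\wedge n})\ \le\ \Prob(N<\infty)+z^n .
\end{align*}
Let $n\to\infty$, and then $s\uparrow1$. Since $R$ is almost surely finite, we
obtain $\Prob(N<\infty)=1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:C}

This counterexample uses one classical fact: a Galton--Watson tree whose mean
number of children exceeds $1$ is infinite with positive probability
\cite[Chapter~I, Section~5]{AN}.

\begin{proof}
Choose an integer $d$ such that $p=1-e^{-c/d}$ satisfies $dp>1$. This is possible
because $dp\to c$ as $d\to\infty$. Let $\mathbf I$ be the rooted tree in which
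every vertex has $d$ children, let $i$ be its root, and put $A=c/(dM)$. For
$u\in\mathbf I$, let $\lambda_u$ be the point mass at
\[
v(u)=\{\text{children of }u\}\times[-A,0).
\]
Then $\zeta=MdA=c$. The backward part never reads the functions $\phi_u^v$, so we
may take them all equal to $M/2$.

Only requests made at $u$ visit the children of $u$. The first request at $u$
therefore simulates on the whole of its shifted neighborhood. For each $u$, draw
in advance a Poisson process of rate $M$ on $v(u)$, independently of everything
else, and let that first request use it after shifting. This does not change the
law of the run. Call the edge from $u$ to a child $w$ \emph{open} if this process
has a point on $w$. The edges are open independently, each with probability $p$.
The open cluster of the root is thus a Galton--Watson tree with mean $dp>1$,
independent of $R$. With positive probability, it is infinite and $R\ge1$.

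Suppose that the first backward part ends on this event. Every point of
$\mathbf P$ has then been treated. By induction on the depth, a request has been
made at every neuron of the open cluster. This is impossible in finitely many
steps.
\end{proof}

\end{document}
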